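\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}

\title{A Priori Error Bounds for MPS/TEBD Controllability Gramians\\ of Nearest-Neighbor Quantum Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controllability allocation scores of quantum chains are computed from output Gramians, which can be approximated with matrix product states (MPS) and time-evolving block decimation (TEBD).
The existing error bound for this approximation grows with the number $n$ of sites, omits the quadrature error, and depends on discarded weights that are known only after the computation.
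In this paper, we prove an a priori bound on the total error for bounded, time-independent nearest-neighbor Hamiltonians, single-site inputs, and normalized outputs that are sums of nearest-neighbor terms.
The Trotter and quadrature errors together are $O((1+T)^7h^2)$ for horizon $T$ and step $h$, uniformly in $n$ and in the number of outputs.
For a fixed horizon and an initial state of bounded bond dimension, TEBD with Schmidt truncation on suitably spaced bonds reaches accuracy $\eps$ with bond dimension $\exp O\bigl(\sqrt{\log(n/\eps)\log\log(n/\eps)}\bigr)$.
If every bond is truncated, an additional factor $1/\eps$ suffices.
No decay of Schmidt coefficients is assumed.
With spaced truncation, a bond dimension of the same form also gives the nominal state to accuracy $\eps$, whereas the previous a priori guarantee for such time-stepping methods was polynomial in $n/\eps$.
For the state, the worst-case dependence of the logarithm of this bond dimension on $\eps$ is optimal up to a factor $O(\log\log(1/\eps))$.
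The main tool is a low-rank approximation that remains valid when arbitrary contractions act, at every step, on both sides of a short buffer.
\end{abstract}

\section{Introduction}\label{sec:intro}

Controllability scores rank the input channels of a system by their joint contribution to its reachable set \cite{SatoTerasaki}.
Yaegashi, Sato and Ohki \cite{YSO} recently developed such a score for quantum many-body systems, starting from the multiobservable Gramian of \cite{Chakrabarti}.
They evaluate the channel-wise Gramians with matrix product states (MPS) and time-evolving block decimation (TEBD) \cite{Vidal}.
The reliability of the score therefore rests on the accuracy of TEBD.

Theorem~1 of \cite{YSO} bounds the error of the discrete Gramian by a Trotter term, a truncation term and a cross term.
It leaves three matters open.
First, the truncation term is formed from the weights discarded in a completed run, so it does not tell us which bond dimension will give a prescribed accuracy.
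Second, the Trotter term involves commutators of the entire Hamiltonian.
It is in general proportional to the number $n$ of sites, and it also grows with the number of outputs.
Finally, the comparison is with the discrete Gramian, although the score is defined by the continuous-time one.

The first matter is the hardest, and it concerns TEBD itself.
Accurate MPS approximations of the exact evolution are known to exist \cite{Osborne,KAA}.
Mackay, Kim, Vu and Kuwahara \cite{Mackay} showed that bond dimension $\exp\widetilde O(T+\sqrt{\log(n/\eps)})$ suffices for time $T$ and error $\eps$, and they attained it with a specially constructed matrix product operator.
These results do not control TEBD, which truncates its own, already perturbed, state.
If one compares that state with the exact one by the triangle inequality, the error bound doubles at each truncation.
This obstacle was pointed out by Osborne \cite{Osborne}.

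Kim et al.\ \cite{Kim} overcame it by following the R\'enyi-$1/2$ entanglement of the computed state.
They proved that the time-dependent density-matrix renormalization group reaches accuracy $\eps$ with bond dimension $e^{O(T)}n^5/\eps^4$, even for power-law interactions.
This is the best earlier guarantee of its kind that we know.
Other analyses assume a decay of the singular values \cite{Dehaghani}, or design different integrators whose ranks are compared with best-approximation ranks \cite{BJSV,DSZ}.
A gap thus remains between the polynomial guarantee for truncated time stepping and the subpolynomial size of the best representation.

In this paper, we close this gap for TEBD on nearest-neighbor chains, provided that truncation is carried out only on every $L$-th bond for a suitable $L$.
A Schmidt truncation is a projection that can be placed on either side of its bond.
Seen from an interval of $L$ sites with no truncation in its interior, all truncations in the chain are therefore contractions acting outside that interval.
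We call such an interval a buffer.
We prove that a buffer forces rapid decay of the Schmidt coefficients, whatever these contractions are.
The weight discarded in a truncation can then be bounded without reference to earlier errors.
A local comparison argument extends the conclusion to truncation on every bond, at the cost of a factor $N^2$ in the bond dimension, where $N$ is the number of steps.

Under Assumption~\ref{ass:main} below, our contributions are the following.
\begin{itemize}
\item We prove a low-rank approximation, in operator norm, for Trotter circuits interleaved with arbitrary contractions on either side of a buffer (Proposition~\ref{prop:buffer}). For a given horizon and accuracy, the rank depends neither on $n$ nor on $N$.
\item We derive an a priori bound on the distance between the computed and the continuous-time Gramians (Theorem~\ref{thm:main}). Its time-discretization term is independent of $n$ and of the number of outputs. For a fixed horizon and initial bond dimension, accuracy $\eps$ is reached with bond dimension $(n/\eps)^{o(1)}$ under spaced truncation and $\eps^{-1}(n/\eps)^{o(1)}$ under truncation on every bond.
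\item We show that the spaced scheme is nearly optimal in $\eps$, in the worst case, for approximating the nominal state (Proposition~\ref{prop:lower}). We also carry the Gramian bound over to the allocation objective (Proposition~\ref{prop:score}).
\end{itemize}

Several ingredients are taken from earlier work.
Selecting a rarely used bond from an interval is an idea of Arad, Kitaev, Landau and Vazirani \cite{AKLV}.
Its use for time evolution across a buffer, with auxiliary phases and a commutator expansion of the boundary interaction, follows \cite{Mackay}, where the evolution has a local generator throughout the chain.
Bounding the spectrum of the computed state directly is the strategy of \cite{Kim}.
The stability of truncation with an oversized rank is known from iterative hard thresholding \cite{JTK,ShenLi}, and size-independent Trotter errors for local observables are known from \cite{Childs}.
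The main new step is Lemma~\ref{lem:multiscale}, a multiscale expansion in the times at which the selected bond acts.
It is modeled on hierarchical bases \cite{BG}, and it uses only the finite order of smoothness that survives the contractions.

Section~\ref{sec:prelim} fixes the model and the Gramians.
Section~\ref{sec:mps} describes the computation and states the error bounds.
Section~\ref{sec:score} treats the allocation problem, and Section~\ref{sec:conclusion} concludes.
The longer proofs are in the appendices.

\medskip
\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of an operator.
A contraction is an operator of norm at most one.
Each site has dimension $d\ge2$, and bond $b$ joins sites $b$ and $b+1$.
For a vector or operator $X$, $\rank_bX$ is the least number of tensor products across bond $b$ whose sum is $X$.
This rank is submultiplicative, and for operators $\rank_bX\le d^{2|b-c|}\rank_cX$.
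The letter $C$ denotes positive constants that depend only on $d$ and may change from line to line.
Logarithms are natural.

\section{Preliminaries}\label{sec:prelim}

This section specifies the class of systems and recalls the Gramians of \cite{YSO}.

\subsection{Quantum System Dynamics}

We consider a chain of $n\ge2$ sites with drift Hamiltonian $H_0$, virtual input Hamiltonians $H_1,\dots,H_m$, and nonzero observables $O_1,\dots,O_r$.
The nominal trajectory is $\bar\psi(t)=e^{-\ii tH_0}\psi_0$ for $0\le t\le T$.
We put $\tau:=1+T$.

\begin{assumption}\label{ass:main}
All operators below are Hermitian and time independent.
\begin{enumerate}
\item $H_0=\sum_{b=1}^{n-1}K_b$, where $K_b$ acts on sites $b,b+1$ and $\|K_b\|\le1$.
\item For $j\ge1$, $H_j$ acts on one site $x_j$, and $\|H_j\|\le1$.
\item $O_l=\sum_{x=1}^nO_{l,x}$, where $O_{l,x}$ acts on $\{x,x+1\}\cap[1,n]$, and $\sum_{l=1}^r\|O_{l,x}\|^2\le1$ for each $x$.
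\item $\psi_0$ is a unit vector with $\rank_b\psi_0\le\chi_0$ for all $b$.
\end{enumerate}
\end{assumption}

The norm bounds fix the units of time, inputs and outputs.
Finite-range interactions take this form after neighboring sites are merged.
The third condition covers both kinds of output used in the experiments of \cite{YSO}, namely on-site Pauli operators and orthonormal combinations of site densities.

\subsection{Output Controllability Gramian}

The sensitivity $y_j(t)\in\mathbb R^r$ and the Gramian of channel $j$ are
\begin{equation}\label{eq:gramian}
[y_j(t)]_l=2\operatorname{Re}\langle z_l(t),-\ii H_j\bar\psi(t)\rangle,
\qquad
W_j(T)=\int_0^Ty_j(t)y_j(t)^\top\rd t,
\end{equation}
where $z_l(t)=e^{\ii(T-t)H_0}O_l\bar\psi(T)$ is the adjoint state.
The volumetric controllability allocation score of \cite{YSO} is a minimizer of
\begin{equation}\label{eq:score}
f(p)=-\log\det W(p,T),\qquad W(p,T)=\sum_{j=1}^mp_jW_j(T),
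\end{equation}
over the probability vectors $p$ with $W(p,T)\succ0$.

\section{MPS/TEBD Implementation and Its Accuracy}\label{sec:mps}

We first describe the computation.
We then state the structural result on buffers, the error bound, and a lower bound.

\subsection{Construction of the Output Gramian}\label{subsec:algorithm}

Let $h=T/N\le1$ and $t_k=kh$.
Let $H_{\rm A}$ and $H_{\rm B}$ be the sums of $K_b$ over odd and even $b$, respectively.
The Trotter step
\[
S=e^{-\ii hH_{\rm A}/2}e^{-\ii hH_{\rm B}}e^{-\ii hH_{\rm A}/2}
\]
consists of three layers of two-site gates.
The gates of one layer may be applied in any order.

To \emph{truncate} a vector at bond $b$ means to keep the $\chi$ largest terms of its Schmidt decomposition at $b$, with ties broken arbitrarily.
We assume exact arithmetic and no further cutoff.
Fix a set $\mathcal B$ of bonds.
The Gramian computation in Algorithm~1 of \cite{YSO} then runs as follows.
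\begin{enumerate}
\item Starting from $\widehat\psi_0=\psi_0$, apply $S$ repeatedly. After each gate on a bond $b\in\mathcal B$, truncate at $b$ and normalize. This gives $\widehat\psi_1,\dots,\widehat\psi_N$.
\item For each $l$, form $O_l\widehat\psi_N$ and truncate it successively at the bonds of $\mathcal B$ to get $\widehat z_{N,l}$. Apply $S^\dagger$ repeatedly, truncating as in the first stage, to get $\widehat z_{N-1,l},\dots,\widehat z_{0,l}$. These vectors are not normalized.
\item With the trapezoidal weights $\omega_0=\omega_N=\frac12$ and $\omega_k=1$ otherwise, set
\begin{equation}\label{eq:discrete}
[\widehat y_{j,k}]_l=2\operatorname{Re}\langle\widehat z_{k,l},-\ii H_j\widehat\psi_k\rangle,
\qquad
\widehat W_j^h(T)=h\sum_{k=0}^N\omega_k\widehat y_{j,k}\widehat y_{j,k}^\top .
\end{equation}
\end{enumerate}

We study two choices of $\mathcal B$.
Under the \emph{uniform rule}, $\mathcal B$ contains all bonds, which is the usual form of TEBD.
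Under the \emph{$L$-spaced rule}, $\mathcal B$ consists of the multiples of $L$, and only zero Schmidt coefficients are dropped at the other bonds.
Schmidt ranks at adjacent bonds differ by a factor of at most $d$.
Hence, if $\chi\ge\chi_0$, all states $\widehat\psi_k$ and $\widehat z_{k,l}$ have bond dimension at most $d^L\chi$ under the spaced rule.

\subsection{Low-Rank Approximation Across a Buffer}\label{subsec:buffer}

Let $Z=\{b_0+1,\dots,b_0+L\}$ be an interval of sites.
We call $b$ a \emph{bond of $Z$} if $b_0\le b\le b_0+L$, and an \emph{interior} bond if both inequalities are strict.
A \emph{$Z$-admissible step} is an operator obtained from the gate sequence of $S$ by inserting finitely many contractions at arbitrary positions.
Each inserted contraction must act either only on sites to the left of $Z$ or only on sites to the right of $Z$.
It need not be local or close to the identity, and the insertions may differ from step to step.

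The ranks below are expressed through
\begin{equation}\label{eq:Gamma}
\Gamma(L,\Lambda):=L\log L+\min\Bigl\{\Bigl(\tau+\frac{\Lambda}{L}\Bigr)\log L,\ \ \tau L+\frac{\Lambda}{L}\Bigr\}.
\end{equation}

\begin{proposition}[Buffer bound]\label{prop:buffer}
Let $H_0$ be as in Assumption~\ref{ass:main}, let $Z$ have $L\ge24$ sites, and let $G$ be a product of at most $N$ steps that are $Z$-admissible.
For every $\Lambda\ge1$ there is an operator $\widetilde G$ such that
\[
\|G-\widetilde G\|\le3e^{-\Lambda},
\qquad
\rank_b\widetilde G\le e^{C\Gamma(L,\Lambda)}\quad\text{for every bond $b$ of $Z$}.
\]
The same holds with $S^\dagger$ in place of $S$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:buffer}.
\end{proof}

For comparison, two arbitrarily driven systems that are coupled directly can have Schmidt coefficients that decay only like the inverse of their index \cite{Kim}.
By Proposition~\ref{prop:buffer}, a buffer of $L$ sites raises the decay exponent to at least a constant multiple of $L$.

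\subsection{Error Bound for the MPS/TEBD Approximation}\label{subsec:error}

We begin with the error that remains when nothing is truncated.
Let $\widetilde y_{j,k}$ and $\widetilde W_j^h(T)$ be defined as in \eqref{eq:discrete} from the states
\[
\widetilde\psi_k=S^k\psi_0,\qquad \widetilde z_{k,l}=(S^\dagger)^{N-k}O_lS^N\psi_0 .
\]

\begin{proposition}[Trotter and quadrature errors]\label{prop:time}
Under Assumption~\ref{ass:main},
\[
\|W_j(T)-\widetilde W_j^h(T)\|\le C\tau^7h^2,\qquad j=1,\dots,m.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:time}.
\end{proof}

We now state the main result.

\begin{theorem}[A priori error of the MPS/TEBD Gramian]\label{thm:main}
There is a constant $C$, depending only on $d$, with the following property.
Let Assumption~\ref{ass:main} hold, let $h=T/N\le1$ and $0<\eps\le\frac12$, let $L\ge24$ be an integer, and put $\Lambda=\log(nN/\eps)$.
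Suppose that either
\begin{enumerate}
\item[(a)] the $L$-spaced rule is used with $\chi\ge\chi_0\,e^{C\Gamma(L,\Lambda)}$, or
\item[(b)] the uniform rule is used with $\chi\ge N^2\chi_0\,e^{C\Gamma(L,\Lambda)}$.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
\max_j\|W_j(T)-\widehat W_j^h(T)\|\le C\tau^7h^2+\eps,
\qquad
\max_k\|\widehat\psi_k-S^k\psi_0\|\le\eps .
\end{equation}
Moreover, $L$ can be chosen so that
\begin{equation}\label{eq:optimized}
\Gamma(L,\Lambda)\le C\min\Bigl\{(\tau+\sqrt\Lambda)\log\Bigl(2+\frac\Lambda\tau\Bigr),\ \ \tau+\sqrt{\Lambda(\tau+\log\Lambda)}\Bigr\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In case (b), $L$ is only a parameter of the analysis.
The first expression in \eqref{eq:optimized} shows that spaced TEBD reaches the scale $\exp\widetilde O(T+\sqrt\Lambda)$ of \cite{Mackay}.
It also shows that bond dimension $\chi_0e^{O(\tau)}$ suffices for the spaced rule when $\tau\ge\Lambda$.
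The second expression is sharper at a fixed horizon, and it gives the following statement.

\begin{corollary}\label{cor:fixed}
Fix $T$, $d$ and $\chi_0$, and let Assumption~\ref{ass:main} hold.
There is a constant $C'=C'(T,d,\chi_0)$ such that the following holds for $0<\eps\le\frac12$ and
\[
D:=\exp\Bigl(C'\sqrt{\log(n/\eps)\,\log\log(n/\eps)}\Bigr).
\]
\begin{enumerate}
\item[(i)] The accuracy $\max_j\|W_j(T)-\widehat W_j^h(T)\|\le\eps$ is attained with $N=O(\eps^{-1/2})$ steps and bond dimension at most $D$ under a spaced rule, or at most $D/\eps$ under the uniform rule.
\item[(ii)] The accuracy $\max_k\|\bar\psi(t_k)-\widehat\psi_k\|\le\eps$ is attained with $N=O(\sqrt{n/\eps})$ steps and bond dimension at most $D$ under a spaced rule, or at most $nD/\eps$ under the uniform rule.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take the least $N$ with $h\le1$ and $C\tau^7h^2\le\eps/2$.
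For (ii), use the standard estimate $\|e^{-\ii t_kH_0}-S^k\|\le CnTh^2$ \cite{Childs}, and take the least $N$ with $h\le1$ and $CnTh^2\le\eps/2$.
Apply Theorem~\ref{thm:main} with $\eps/2$, with $L$ as in \eqref{eq:optimized}, and with the least allowed $\chi$.
In both cases $\Lambda=O(\log(n/\eps))$.
The factor $d^L\le e^{C\Gamma(L,\Lambda)}$ at the untruncated bonds is absorbed in $D$.
\end{proof}

Part (ii) is the statement to compare with the bound $n^5/\eps^4$ of \cite{Kim}.
Both rules improve on it for nearest-neighbor chains.

\begin{remark}[Relation to the a posteriori bound]
Theorem~1 of \cite{YSO} allows arbitrary observables and has explicit constants, so it remains the natural way to certify a run with small $\chi$.
We have not optimized our constants.
The two results can also be combined.
The proof in \cite{YSO} applies with $S$ as the reference propagator, and it then bounds $\|\widetilde W_j^h(T)-\widehat W_j^h(T)\|$ by the truncation term $E_j^{\rm cut}$ of that paper alone.
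Under Assumption~\ref{ass:main}, Proposition~\ref{prop:time} therefore gives $\|W_j(T)-\widehat W_j^h(T)\|\le C\tau^7h^2+E_j^{\rm cut}$ for every $\chi$.
\end{remark}

\subsection{Lower Bound on the Bond Dimension}

The power $1/2$ of $\log(1/\eps)$ was shown to be optimal in \cite{Mackay} by a construction with exponentially decaying interactions.
A free-fermion example gives the same conclusion within Assumption~\ref{ass:main}.

\begin{proposition}\label{prop:lower}
Fix $T>0$, let $\eps>0$ be sufficiently small, and put $\nu=\lfloor\sqrt{\log(1/\eps)/\log\log(1/\eps)}\rfloor$.
There is a chain of $2\nu$ qubits, with $H_0$ as in Assumption~\ref{ass:main} and a product initial state, such that every vector within distance $\eps$ of $\bar\psi(T)$ has Schmidt rank $2^\nu$ at the middle bond.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

On these chains, no MPS method can reduce $\log D$ in Corollary~\ref{cor:fixed}(ii) by more than a factor $O(\log\log(1/\eps))$.
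This lower bound concerns the state.
We do not claim one for the Gramian alone.

\section{Accuracy of the Controllability Allocation}\label{sec:score}

Gramian errors pass to the allocation problem by a standard perturbation argument; see \cite{InoueSato} for related estimates, including bounds on the allocation vector.
We record a version that does not need a unique optimizer.

\begin{proposition}\label{prop:score}
Suppose that $\lambda_*:=\lambda_{\min}(\sum_jW_j(T))>0$ and that
$\max_j\|W_j(T)-\widehat W_j^h(T)\|\le\delta\le\lambda_*/(4mr)$.
Then problem \eqref{eq:score} with $\widehat W_j^h(T)$ in place of $W_j(T)$ is feasible, and each of its minimizers $\widehat p$ satisfies
\[
f(\widehat p)-\min f\le 8mr^2\delta/\lambda_* .
\]
\end{proposition}
\begin{proof}
We omit $T$ and $h$ from the notation.
Feasibility follows from $\sum_j\widehat W_j\succeq(\lambda_*/2)I$.
At a minimizer $p^\star$ of $f$, the derivative toward the $j$-th vertex of the simplex is nonnegative.
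This is the Kiefer--Wolfowitz condition $\operatorname{tr}(W(p^\star)^{-1}W_j)\le r$ \cite{KW}.
It implies $W_j\preceq rW(p^\star)$, and hence $W(p^\star)\succeq\lambda_*I/(mr)$.
In the same way, $\widehat W(\widehat p)\succeq\lambda_*I/(2mr)$.
With $\xi=2mr\delta/\lambda_*\le\frac12$, we get
\[
W(\widehat p)\succeq(1-\xi)\widehat W(\widehat p),\qquad \widehat W(p^\star)\succeq(1-\xi)W(p^\star).
\]
Since $\det\widehat W(\widehat p)\ge\det\widehat W(p^\star)$, it follows that $f(\widehat p)-f(p^\star)\le-2r\log(1-\xi)\le4r\xi$.
\end{proof}

Combining this with Corollary~\ref{cor:fixed}(i), for fixed $T$, $d$ and $\chi_0$, spaced TEBD yields an allocation with objective gap at most $\eps$ using bond dimension $(nmr/(\eps\min\{1,\lambda_*\}))^{o(1)}$.

\section{Concluding Remarks}\label{sec:conclusion}

\subsection{Summary}

For nearest-neighbor chains satisfying Assumption~\ref{ass:main}, we bounded the full error of the MPS/TEBD output Gramian in terms of parameters chosen before the computation.
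The time step can be chosen independently of the chain length.
At a fixed horizon and initial bond dimension, the bond dimension is subpolynomial in $n$ under both truncation rules, and subpolynomial in $1/\eps$ under the spaced rule.
The reason is that truncations outside a buffer cannot destroy the decay of the Schmidt coefficients at its bonds.

\subsection{Future Directions}

First, we do not know whether the factor $N^2$ is needed under the uniform rule.
It enters only through the truncations inside the buffer.

Second, the buffer bound uses the fact that the gates inside the buffer are the same in every step.
Nonzero reference controls would need a further argument, and under arbitrary driving the optimal power of $\log(1/\eps)$ can be larger \cite{Mackay}.

Finally, our results are asymptotic.
Numerical experiments would be needed to decide whether spacing the truncations is useful at practical bond dimensions.

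\appendix

\section{Proof of Proposition~\ref{prop:buffer}}\label{app:buffer}

Since $S^\dagger$ is the step $S$ for the Hamiltonian $-H_0$, it is enough to treat $S$.
Let $G$ have $q\le N$ steps, and put $w=\lfloor L/6\rfloor\ge4$.
In this appendix, $s$, $t$ and $u$ are integers that count steps.

\subsection{Selection of a Rarely Used Bond}

Let $c_1<\dots<c_w$ be the even numbers in $\{b_0+1,\dots,b_0+2w\}$.
In each step, bond $c_i$ carries exactly one gate $I+v_i$, and $\|v_i\|\le h$.
Replace this gate by $I+x_iv_i$ in all steps.
The result is an operator-valued polynomial $G(x)=\sum_\alpha G_\alpha x^\alpha$ with $G(1,\dots,1)=G$.
All other factors are contractions, so
\begin{equation}\label{eq:coeff}
\|G_\alpha\|\le\prod_{i=1}^w\binom{q}{\alpha_i}h^{\alpha_i}\le\prod_{i=1}^w\frac{T^{\alpha_i}}{\alpha_i!}.
\end{equation}

Fix $\beta\in\{e,L\}$ and define
\[
\kappa_0=\Bigl\lceil\frac{\beta\tau+\Lambda/w}{\log\beta}\Bigr\rceil,
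\qquad
Q=\kappa_0+\lceil3w\tau+\Lambda\rceil .
\]
Let $\theta(a)=1$ if the remainder of $a$ modulo $Q$ is at least $\kappa_0$, and let $\theta(a)=0$ otherwise.
Set
\[
\Theta(\alpha)=\sum_{i=1}^w\mathbf 1[\alpha_i<\kappa_0]\prod_{i'<i}\theta(\alpha_{i'}),
\qquad
G'=\sum_\alpha\Theta(\alpha)G_\alpha .
\]
If the $i$-th summand of $\Theta(\alpha)$ is nonzero, then $\theta(\alpha_i)=0$ and all later summands vanish.
Thus $\Theta(\alpha)\in\{0,1\}$.
Also, $\Theta(\alpha)=1$ whenever $\min_i\alpha_i<\kappa_0$ and $\max_i\alpha_i<Q$.
Using \eqref{eq:coeff} and the inequality $\sum_{a\ge a_0}T^a/a!\le y^{-a_0}e^{yT}$, valid for $y\ge1$, we obtain
\begin{equation}\label{eq:select}
\|G-G'\|\le\bigl(\beta^{-\kappa_0}e^{\beta T}\bigr)^w+w\,e^{(w-1)T}e^{eT-Q}\le2e^{-\Lambda}.
\end{equation}

The function $\theta$ is $Q$-periodic, so $\theta(a)=\sum_{\zeta^Q=1}\widehat\theta_\zeta\zeta^a$ with $|\widehat\theta_\zeta|\le1$.
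Hence $G'$ is a linear combination, with coefficients of modulus at most one, of at most $w\kappa_0Q^{w-1}\le Q^{w+1}$ operators of the form
\begin{equation}\label{eq:F}
F=\text{the coefficient of }x_i^\kappa\text{ in }G(\zeta_1,\dots,\zeta_{i-1},x_i,1,\dots,1),
\end{equation}
where $\kappa<\kappa_0$ and $|\zeta_1|=\dots=|\zeta_{i-1}|=1$.

\subsection{Factorization at the Selected Bond}

Fix one operator $F$ as in \eqref{eq:F}, and write $c=c_i$.
Expand $v_i=\sum_{\mu=1}^{d^2}A_\mu\otimes B_\mu$, where the $B_\mu$ are the matrix units of site $c+1$.
Then $\|A_\mu\|\le h$.
Apart from the gates on bond $c$, every factor of the circuit acts on one side of $c$.
Let $R_t$ be the ordered product of the factors of step $t$ that act on the right side, and put
\[
R(t,s)=R_t\cdots R_{s+1},\qquad R(s,s)=I .
\]
These operators are contractions, because all gates modified by the $\zeta_{i'}$ lie on the left side.

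Let $g$ be the first-layer gate on bond $c+1$, and let $X_\mu=g^\dagger B_\mu g$.
This operator has norm one and acts on sites $c+1$ and $c+2$.
If $B_\mu$ is inserted at the position of the gate on bond $c$ in step $t+1$, we can commute it to the beginning of that step, and $R_{t+1}$ becomes $R_{t+1}X_\mu$.
Therefore
\begin{equation}\label{eq:factor}
F=\sum_{\boldsymbol\mu}\ \sum_{0\le t_1<\dots<t_\kappa<q}A(\mathbf t,\boldsymbol\mu)\otimes R(q,t_\kappa)X_{\mu_\kappa}\cdots X_{\mu_2}R(t_2,t_1)X_{\mu_1}R(t_1,0).
\end{equation}
Here $\|A(\mathbf t,\boldsymbol\mu)\|\le h^\kappa(1+h)^{(w-1)q}$.
So, for each $\boldsymbol\mu$,
\begin{equation}\label{eq:left}
\sum_{\mathbf t}\|A(\mathbf t,\boldsymbol\mu)\|\le\frac{T^\kappa}{\kappa!}e^{(w-1)T}\le e^{wT}.
\end{equation}

Let $V$ be the product, layer by layer, of the gates of one step on the bonds $c+1,\dots,b_0+L-1$.
It is unitary, it is the same for all steps, and $\|V-I\|\le hL$.
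For $X=X_\mu$, define
\[
X^{(0)}=X,\qquad X^{(a+1)}=V^\dagger X^{(a)}V-X^{(a)} .
\]
Then $\|X^{(a)}\|\le(2hL)^a$, and $X^{(a)}$ acts on the sites $c+1,\dots,c+2+3a$.
We claim that
\begin{equation}\label{eq:intertwine}
X^{(a)}R_t=R_t\bigl(X^{(a)}+X^{(a+1)}\bigr),\qquad0\le a<w,\quad1\le t\le q .
\end{equation}
To see this, move $X^{(a)}$ through $R_t$ one factor at a time, conjugating it by each gate.
Each layer extends its support by at most one site.
The support thus stays within $[c+1,c+2+3w]$, and $c+2+3w\le b_0+5w+2<b_0+L$.
The moving operator therefore commutes with every inserted contraction and with every gate not contained in $V$.
It emerges as $V^\dagger X^{(a)}V$, which proves \eqref{eq:intertwine}.

\subsection{Multiscale Expansion in Time}

Let $P$ be the largest of $1,2,4,\dots$ with $2hLP\le1$, and let $P=1$ if there is none.
In both cases $hP\ge1/(4L)$.
For $u\ge0$ put $\lambda(u)=\gcd(u,P)$, so that $\lambda(0)=P$.

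\begin{lemma}\label{lem:multiscale}
For each $\mu$ and each $0\le s\le q$, there are operators $Y^\mu_{u,a}(s)$ on the right side of $c$, indexed by $0\le u\le q-s$ and $0\le a<w$, with
\[
\|Y^\mu_{u,a}(s)\|\le(\lambda(u)/P)^w
\]
and with the following property.
For every $t$ with $s\le t\le q$, there are numbers $\gamma_{u,a}\in[0,1]$ such that
\begin{equation}\label{eq:multiscale}
X_\mu R(t,s)=\sum_{u=0}^{t-s}\sum_{a=0}^{w-1}\gamma_{u,a}\,R(t,s+u)\,Y^\mu_{u,a}(s).
\end{equation}
The operators $Y^\mu_{u,a}(s)$ do not depend on $t$.
\end{lemma}

\begin{proof}
By renumbering the steps we may take $s=0$, and we drop $\mu$ and $s$ from the notation.
If $P=1$, take $Y_{u,0}=XR(u,0)$ and $Y_{u,a}=0$ for $a>0$, and let $\gamma_{t,0}=1$ be the only nonzero coefficient.

Now let $P>1$, so that $\|X^{(a)}\|\le P^{-a}$.
Induction on $u$, using \eqref{eq:intertwine} and Pascal's rule, gives Newton's formula with remainder.
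For $u'\le u$ and $a<w$, it reads
\begin{align}
X^{(a)}R(u,u')&=R(u,u')\sum_{i=0}^{w-1-a}\binom{u-u'}{i}X^{(a+i)}+\Delta_a(u,u'),\label{eq:newton}\\
\Delta_a(u,u')&:=\sum_{y=u'}^{u-1}\binom{u-1-y}{w-1-a}R(u,y)X^{(w)}R(y,u').\notag
\end{align}
Since the operators $R(\cdot,\cdot)$ are contractions,
\begin{equation}\label{eq:Delta}
\|\Delta_a(u,u')\|\le\binom{u-u'}{w-a}P^{-w}\le(u-u')^{w-a}P^{-w}.
\end{equation}
Define
\[
Y_{u,a}=
\begin{cases}
P^aX^{(a)}R(u,0),&\text{if }P\mid u,\\[1mm]
\lambda(u)^a\,\Delta_a\bigl(u,u-\lambda(u)\bigr)\,R\bigl(u-\lambda(u),0\bigr),&\text{otherwise}.
\end{cases}
\]
The required norm bound follows from $\|X^{(a)}\|\le P^{-a}$ in the first case and from \eqref{eq:Delta} in the second.

Fix $t$, and for $0\le u\le t$ put
\[
\Xi(u)=\sum_{a<w}\binom{t-u}{a}R(t,u)X^{(a)}R(u,0).
\]
Then $\Xi(t)=XR(t,0)$.
For $u'\le u$, substituting \eqref{eq:newton} and using Vandermonde's identity gives
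\begin{equation}\label{eq:surplus}
\Xi(u)-\Xi(u')=\sum_{a<w}\binom{t-u}{a}R(t,u)\Delta_a(u,u')R(u',0).
\end{equation}
Start at $u=t$, and replace $u$ by $u'=u-\lambda(u)$ repeatedly until a multiple of $P$ is reached.
Each replacement at least doubles $\lambda$.
By induction, every visited $u$ therefore satisfies $t-u<\lambda(u)$.
Write $\Xi(t)$ as the value of $\Xi$ at the last visited point plus the differences \eqref{eq:surplus} along the way.
This is \eqref{eq:multiscale}, with $\gamma_{u,a}=\lambda(u)^{-a}\binom{t-u}{a}\le1$ at the visited points and $\gamma_{u,a}=0$ elsewhere.
\end{proof}

\subsection{Completion of the Proof}

Apply Lemma~\ref{lem:multiscale} to the factor $X_{\mu_1}R(t_1,0)$ in \eqref{eq:factor}, and call the summation indices $u_1,a_1$.
In each resulting term, $R(t_2,t_1)R(t_1,u_1)$ combines to $R(t_2,u_1)$.
We can thus apply the lemma to $X_{\mu_2}R(t_2,u_1)$ with $s=u_1$, and continue in the same way.
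With $s_i=u_1+\dots+u_i$, this gives
\begin{equation}\label{eq:expanded}
F=\sum_{\boldsymbol\mu,\mathbf a}\ \sum_{\mathbf u:\,s_\kappa\le q}A'(\boldsymbol\mu,\mathbf a,\mathbf u)\otimes R(q,s_\kappa)\,Y^{\mu_\kappa}_{u_\kappa,a_\kappa}(s_{\kappa-1})\cdots Y^{\mu_1}_{u_1,a_1}(0).
\end{equation}
The right factors no longer depend on $\mathbf t$, so the sum over $\mathbf t$ has been absorbed in $A'$.
Each $A'$ is a combination of the operators $A(\mathbf t,\boldsymbol\mu)$ with coefficients in $[0,1]$.
Hence $\|A'\|\le e^{wT}$ by \eqref{eq:left}.

We next sum the norms of the terms of \eqref{eq:expanded}, each raised to the power $2/w$.
Over one period of $\lambda$,
\[
\sum_{u=0}^{P-1}\frac{\lambda(u)^2}{P^2}=1+\sum_{i\ge0:\,2^i<P}\frac{P}{2^{i+1}}\frac{4^i}{P^2}\le\frac32 .
\]
It follows that
\[
\sum_{u\ge0}e^{-hu}\frac{\lambda(u)^2}{P^2}\le\frac{3/2}{1-e^{-hP}}\le\frac32\Bigl(1+\frac1{hP}\Bigr)\le7L .
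\]
The constraint $s_\kappa\le q$ implies $1\le e^T\prod_ie^{-hu_i}$.
The sum in question is therefore at most
\[
e^{2T}(d^2w)^\kappa\,e^T(7L)^\kappa\le e^{3T}(2d^2L^2)^{\kappa_0}.
\]

Collecting all the operators $F$, we have written $G'$ as a finite sum $\sum_{i\ge1}E_i$.
Each $E_i$ is a tensor product across one of the bonds $c_1,\dots,c_w$, and
\[
\sum_i\|E_i\|^{2/w}\le\Sigma:=Q^{w+1}e^{3T}(2d^2L^2)^{\kappa_0}.
\]
We now keep only the largest terms, as in Stechkin's lemma.
Order the terms by decreasing norm, so that $\|E_i\|^{2/w}\le\Sigma/i$.
Let $\rho=\lceil\Sigma^2e^{4\Lambda/w}\rceil$ and $\widetilde G=\sum_{i\le\rho}E_i$.
Since $w\ge4$,
\[
\|G'-\widetilde G\|\le(\Sigma/\rho)^{w/2-1}\,\Sigma\le(\Sigma^2/\rho)^{w/4}\le e^{-\Lambda}.
\]
Together with \eqref{eq:select}, this gives $\|G-\widetilde G\|\le3e^{-\Lambda}$.

For every bond $b$ of $Z$, we have $\rank_b\widetilde G\le d^{2L}\rho$.
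Using $\log Q\le2\log w+Q/w^2$, we find
\[
\log(d^{2L}\rho)\le C\bigl[(L+\kappa_0)\log L+\tau+\Lambda/L\bigr].
\]
For $\beta=e$ we have $\kappa_0\le C(\tau+\Lambda/L)$.
For $\beta=L$ we have $\kappa_0\log L\le C(\tau L+\Lambda/L)$.
The better of the two choices gives the bound $C\Gamma(L,\Lambda)$. \qed

\section{Proof of Proposition~\ref{prop:time}}\label{app:time}

\subsection{Weighted Norms}

We use a Lieb--Robinson argument \cite{LR} in weighted norms.
Define the maps
\[
\mathsf A=\ii[H_{\rm A},\cdot],\quad\mathsf B=\ii[H_{\rm B},\cdot],\quad\mathsf H=\ii[H_j,\cdot],\quad
\mathsf U(t)=e^{t(\mathsf A+\mathsf B)},\quad\mathsf S(s)=e^{s\mathsf A/2}e^{s\mathsf B}e^{s\mathsf A/2}.
\]
Fix a site $x$, and let $\mathcal A_R$ be the set of operators acting on the sites within distance $R$ of $x$.
For $a=0,\dots,5$, define the norm
\[
\|X\|_{(a)}=\inf\Bigl\{\sum_{R\ge0}(\tau+R)^a\|X_R\|\ :\ X=\sum_{R\ge0}X_R,\ X_R\in\mathcal A_R\Bigr\}.
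\]
Then $\|X\|_{(0)}=\|X\|$.
Let $\mathsf V$ be a product of maps $e^{s\mathsf A}$ and $e^{s\mathsf B}$ whose parameters satisfy $\sum|s|\le2\tau$, or a limit of such products.
By the Lie product formula, this includes $\mathsf U(t)$ for $0\le t\le T$.
We claim that
\begin{align}
\|\mathsf AX\|_{(a)}+\|\mathsf BX\|_{(a)}&\le C\|X\|_{(a+1)},\label{eq:n1}\\
\|\mathsf HX\|_{(a)}&\le2(\tau+|x-x_j|)^{-2}\|X\|_{(a+2)},\label{eq:n2}\\
\|\mathsf VX\|_{(a)}&\le C\|X\|_{(a)}.\label{eq:n3}
\end{align}
It suffices to estimate the image of a single term $X\in\mathcal A_R$.

For \eqref{eq:n1}, the operators $\mathsf AX$ and $\mathsf BX$ lie in $\mathcal A_{R+1}$ and have norm at most $2(R+1)\|X\|$.
For \eqref{eq:n2}, $\mathsf HX$ vanishes if $R<|x-x_j|$.
Otherwise it lies in $\mathcal A_R$ and has norm at most $2\|X\|$.

For \eqref{eq:n3}, write $e^{s\mathsf A}X=X'+X''$, where $X'\in\mathcal A_R$ is $X$ conjugated by the gates contained in $[x-R,x+R]$.
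At most two gates cross the ends of this interval.
Thus $\|X'\|=\|X\|$, $X''\in\mathcal A_{R+1}$, and $\|X''\|\le4|s|\|X\|$.
The same holds for $\mathsf B$.
Iterating, and grouping terms by the number of times the support was enlarged, we get
\[
\mathsf VX=\sum_{i\ge0}Y_i,\qquad Y_i\in\mathcal A_{R+i},\qquad\|Y_i\|\le\frac{(8\tau)^i}{i!}\|X\|.
\]
For $i\ge i_0:=\lceil8e^2\tau\rceil$, the last bound is at most $e^{-i}\|X\|$.
Since $\|\mathsf VX\|=\|X\|$, the operator $\sum_{i<i_0}Y_i\in\mathcal A_{R+i_0}$ has norm at most $2\|X\|$.
Hence
\[
\|\mathsf VX\|_{(a)}\le\Bigl[2(\tau+R+i_0)^a+\sum_{i\ge i_0}(\tau+R+i)^ae^{-i}\Bigr]\|X\|\le C(\tau+R)^a\|X\|.
\]
This bound passes to limits, which proves \eqref{eq:n3}.

\subsection{Trotter and Quadrature Errors}

The maps $\mathsf U(s)$ and $\mathsf S(s)$ agree to second order at $s=0$.
Their third derivatives are sums of a bounded number of products, each containing three generators and at most three exponentials.
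Taylor's theorem, \eqref{eq:n1} and \eqref{eq:n3} give
$\|(\mathsf U(h)-\mathsf S(h))X\|_{(a)}\le Ch^3\|X\|_{(a+3)}$ for $a\le2$.
Telescoping and using \eqref{eq:n3} again,
\begin{equation}\label{eq:n4}
\|(\mathsf U(t_k)-\mathsf S(h)^k)X\|_{(a)}\le CTh^2\|X\|_{(a+3)},\qquad0\le k\le N.
\end{equation}

By their definitions, the sensitivities satisfy
\begin{align*}
[y_j(t)]_l&=\bigl\langle\psi_0,\bigl(\mathsf U(t)\,\mathsf H\,\mathsf U(T-t)O_l\bigr)\psi_0\bigr\rangle,\\
[\widetilde y_{j,k}]_l&=\bigl\langle\psi_0,\bigl(\mathsf S(h)^k\,\mathsf H\,\mathsf S(h)^{N-k}O_l\bigr)\psi_0\bigr\rangle .
\end{align*}
We estimate the contribution of $O_{l,x}$ in the norms centered at $x$, where $\|O_{l,x}\|_{(a)}\le(2\tau)^a\|O_{l,x}\|$.
Put $\pi_{l,x}=(\tau+|x-x_j|)^{-2}\|O_{l,x}\|$.
By \eqref{eq:n1}--\eqref{eq:n3}, the contribution to the $i$-th time derivative of $[y_j(t)]_l$ is at most $C\tau^{2+i}\pi_{l,x}$ for $i\le2$.
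The contribution to $[\widetilde y_{j,k}]_l$ is at most $C\tau^2\pi_{l,x}$.
Replacing the two propagators one at a time and using \eqref{eq:n4}, the contribution to $[y_j(t_k)-\widetilde y_{j,k}]_l$ is at most $CTh^2\tau^5\pi_{l,x}$.

Minkowski's inequality and Assumption~\ref{ass:main} give
\[
\Bigl(\sum_l\Bigl(\sum_x\pi_{l,x}\Bigr)^2\Bigr)^{1/2}\le\sum_x(\tau+|x-x_j|)^{-2}\le\frac3\tau .
\]
Consequently,
\[
\|y_j^{(i)}(t)\|\le C\tau^{1+i}\quad(i\le2),\qquad
\|\widetilde y_{j,k}\|\le C\tau,\qquad
\|y_j(t_k)-\widetilde y_{j,k}\|\le C\tau^5h^2 .
\]
The trapezoidal rule applied to \eqref{eq:gramian} has error at most
$\frac1{12}Th^2\sup_t\|(y_jy_j^\top)''(t)\|\le C\tau^5h^2$.
For real vectors $u$ and $v$,
\begin{equation}\label{eq:outer}
\|uu^\top-vv^\top\|\le(\|u\|+\|v\|)\|u-v\|.
\end{equation}
Since $h\sum_k\omega_k=T$, replacing $y_j(t_k)$ by $\widetilde y_{j,k}$ in the trapezoidal sum adds an error of at most $C\tau^7h^2$. \qed

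\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Schmidt-Truncation Error}

The second inequality below is a matrix form of the hard-thresholding estimates in \cite{JTK,ShenLi}.
It is needed only in case (b).

\begin{lemma}\label{lem:trunc}
Let $\phi_\chi$ be a truncation of $\phi$ at bond $b$, and let $\rank_b\xi\le\rho\le\chi$ for an integer $\rho$.
Then
\[
\|\phi-\phi_\chi\|\le\|\phi-\xi\|,
\qquad
\|\phi_\chi-\xi\|\le\Bigl(1+\sqrt{\frac{\rho}{\chi+1-\rho}}\Bigr)\|\phi-\xi\|.
\]
\end{lemma}
\begin{proof}
The first inequality is the Eckart--Young theorem.
If $s_1\ge s_2\ge\cdots$ are the Schmidt coefficients of $\phi$, the same theorem gives $\|\phi-\xi\|^2\ge(\chi+1-\rho)s_{\chi+1}^2$.
Let $\Pi$ project onto the discarded left Schmidt vectors of $\phi$.
Let $\Pi'$ project onto the right Schmidt vectors of $\xi$ with nonzero coefficients.
Then
\[
\phi_\chi-\xi=\bigl(I-\Pi\otimes(I-\Pi')\bigr)(\phi-\xi)-(\Pi\otimes\Pi')\phi .
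\]
The first term has norm at most $\|\phi-\xi\|$.
The second has Schmidt rank at most $\rho$ and Schmidt coefficients at most $s_{\chi+1}$, so its norm is at most $\sqrt\rho\,s_{\chi+1}$.
\end{proof}

\subsection{Size of the Discarded Parts}

Truncation commutes with multiplication by positive numbers, so normalization can be postponed.
For each $l$, consider the following \emph{run}.
It starts from $\psi_0$ and applies $N$ forward steps, the contraction $O_l/\|O_l\|$, and $N$ backward steps.
It makes the truncations of Section~\ref{subsec:algorithm} and never normalizes.
Let $\phi$ denote its current vector.
Each bond is truncated at most $4N+1\le5N$ times in a run.

Put $\eta=9e^{-12\Lambda}$.
We show that each truncation discards a vector of norm at most $31nN\eta$.
If $n<L$, all Schmidt ranks are at most $d^L\le\chi$, and nothing is discarded.
So let $n\ge L$, and fix an interval $Z=\{b_0+1,\dots,b_0+L\}$.

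A truncation at a bond $b\le b_0$ acts on $\phi$ as the orthogonal projection onto the retained left Schmidt vectors.
This projection acts to the left of $Z$.
A truncation at a bond $b\ge b_0+L$ acts as the projection onto the retained right Schmidt vectors, which acts to the right of $Z$.
We regard these projections, as they occur in the run, as fixed linear operators.
Define a comparison vector $\phi^Z$ by applying to $\psi_0$ the same gates, the same observable and the same projections, while omitting the truncations at interior bonds of $Z$.

At any moment, $\phi^Z=G_3G_2OG_1\psi_0$, where all four operators are contractions and some may be the identity.
Here $G_1$ is a product of forward $Z$-admissible steps, and $G_2$ is a product of backward ones.
The operator $O$ is $O_l/\|O_l\|$ followed by projections outside $Z$, and $G_3$ is an incomplete step.
At each bond $b$ of $Z$, we have $\rank_bO\le d^2+2$ and $\rank_bG_3\le d^4$.

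Proposition~\ref{prop:buffer} holds for every choice of contractions, so it applies even though the projections depend on the run.
Apply it to $G_1$ and $G_2$ with $12\Lambda$ in place of $\Lambda$, and note that $\Gamma(L,12\Lambda)\le12\Gamma(L,\Lambda)$.
Each of the two operators is approximated within $\eta/3\le1$.
We conclude that there is an integer $\rho\le\chi_0e^{C_1\Gamma(L,\Lambda)}$, with $C_1$ depending only on $d$, such that
\begin{equation}\label{eq:comparison}
\min_{\rank_b\xi\le\rho}\|\phi^Z-\xi\|\le\eta\qquad\text{at every moment and for every bond $b$ of $Z$.}
\end{equation}

\emph{Case (a).}
For $b\in\mathcal B$, take $Z=\{b-L+1,\dots,b\}$.
No interior bond of $Z$ is truncated, so $\phi=\phi^Z$ throughout the run.
If $C\ge C_1$, then $\chi\ge\rho$.
By \eqref{eq:comparison} and Lemma~\ref{lem:trunc}, each truncation at $b$ discards a vector of norm at most $\eta$.

\emph{Case (b).}
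Given $b$, take any interval $Z$ of $L$ sites of which $b$ is a bond.
There are at most $M:=5NL$ truncations at interior bonds of $Z$.
If $C$ is large enough, then $\chi\ge(M^2+1)\rho$.
The distance $\sigma=\|\phi-\phi^Z\|$ is initially zero.
It can increase only at an interior truncation, since every other operation applies the same contraction to both vectors.
At an interior truncation, \eqref{eq:comparison} and Lemma~\ref{lem:trunc} show that the new distance is at most
\[
(1+1/M)(\sigma+\eta)+\eta\le(1+1/M)\sigma+3\eta .
\]
Hence $\sigma\le3M\eta\bigl((1+1/M)^M-1\bigr)\le6M\eta$ throughout the run.
By the first inequality of Lemma~\ref{lem:trunc}, each truncation at $b$ discards a vector of norm at most $(6M+1)\eta\le31nN\eta$.

In both cases, the norms of the vectors discarded in one run add up to at most
\begin{equation}\label{eq:total}
\mathcal E:=5nN\cdot31nN\eta=1395\,n^2N^2e^{-12\Lambda}.
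\end{equation}

\subsection{State, Sensitivity and Gramian Errors}

Let $\phi_k$ and $\phi'_{k,l}$ be the vectors of run $l$ at time $t_k$ in the forward and backward passes.
The forward pass is the same for all $l$.
The gates and $O_l/\|O_l\|$ are contractions, so
\[
\|\phi_k-\widetilde\psi_k\|\le\mathcal E,\qquad
\bigl\|\phi'_{k,l}-\widetilde z_{k,l}/\|O_l\|\bigr\|\le\mathcal E .
\]
The computed states are $\widehat\psi_k=\phi_k/\|\phi_k\|$ and $\widehat z_{k,l}=\|O_l\|\phi'_{k,l}/\|\phi_N\|$.
We have $1-\mathcal E\le\|\phi_k\|\le1$ and $\|\phi'_{k,l}\|\le\|\phi_N\|$.
It follows that
\[
\|\widehat\psi_k-\widetilde\psi_k\|\le2\mathcal E,\qquad
\|\widehat z_{k,l}-\widetilde z_{k,l}\|\le2\|O_l\|\mathcal E,\qquad
\|\widehat z_{k,l}\|\le\|O_l\| .
\]
Thus $|[\widehat y_{j,k}-\widetilde y_{j,k}]_l|\le8\|O_l\|\mathcal E$.
Assumption~\ref{ass:main} and Minkowski's inequality give $(\sum_l\|O_l\|^2)^{1/2}\le n$.
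Therefore $\|\widehat y_{j,k}-\widetilde y_{j,k}\|\le8n\mathcal E$, and both sensitivity vectors have norm at most $2n$.

We now use \eqref{eq:outer}, \eqref{eq:total}, $T\le N$, and $e^{-\Lambda}=\eps/(nN)\le\frac14$.
They give
\[
\|\widetilde W_j^h(T)-\widehat W_j^h(T)\|\le32Nn^2\mathcal E
=44640\,\bigl(n^4N^3e^{-4\Lambda}\bigr)e^{-8\Lambda}\le44640\cdot4^{-8}\,\eps\le\eps .
\]
This chain of inequalities also shows that $2\mathcal E\le\eps$.
Together with Proposition~\ref{prop:time}, we obtain \eqref{eq:main}.

\subsection{Choice of the Buffer Length}

Note that $\Lambda\ge\log4>1$.
First take $L=24+\lfloor\Lambda/(\tau+\sqrt\Lambda)\rfloor$.
Then $L\le24+\sqrt\Lambda$, $\Lambda/L\le\tau+\sqrt\Lambda$, and $\log L\le5\log(2+\Lambda/\tau)$.
The first entry of the minimum in \eqref{eq:Gamma} gives the first bound in \eqref{eq:optimized}.

Next take $L=24+\lfloor\sqrt{\Lambda/(\tau+\log\Lambda)}\rfloor$.
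Then $\tau+\log L\le C(\tau+\log\Lambda)$.
The second entry of the minimum gives
\[
\Gamma(L,\Lambda)\le CL(\tau+\log\Lambda)+\Lambda/L\le C\Bigl(\tau+\sqrt{\Lambda(\tau+\log\Lambda)}\Bigr).
\]
The better of these two choices satisfies \eqref{eq:optimized}. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $n=2\nu$.
We use the state-transfer couplings of \cite{Christandl} and a domain-wall initial state:
\[
K_b=\frac{\sqrt{b(n-b)}}{n}\bigl(\sigma_b^+\sigma_{b+1}^-+\sigma_b^-\sigma_{b+1}^+\bigr),\qquad\psi_0=|1^\nu0^\nu\rangle .
\]
Then $\|K_b\|\le\frac12$.
Under the Jordan--Wigner transformation, $H_0$ describes free fermions with one-particle Hamiltonian $(2/n)J_x$, where $J_x$ is the spin-$(n-1)/2$ generator.
The evolution up to time $T$ is thus a rotation by the angle $2\vartheta$, where $\vartheta=T/n$.

In $\bigwedge^\nu\mathbb C^n$, the vector $\psi_0$ has the highest weight $\sum_{b=1}^\nu(\frac{n+1}2-b)=\nu^2/2$.
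It generates an irreducible representation of spin $\nu^2/2$.
The weight space of weight $-\nu^2/2$ is spanned by $|0^\nu1^\nu\rangle$, which is therefore the lowest-weight vector of that representation.
The standard rotation amplitudes give
\begin{equation}\label{eq:amplitudes}
|\langle1^\nu0^\nu|\bar\psi(T)\rangle|=|\cos\vartheta|^{\nu^2},\qquad
|\langle0^\nu1^\nu|\bar\psi(T)\rangle|=|\sin\vartheta|^{\nu^2}.
\end{equation}

The state $\bar\psi(T)$ is a Slater determinant.
By the cosine--sine decomposition, it equals, up to a phase,
$\bigwedge_{i=1}^\nu(\cos\varphi_i\,e_i+\sin\varphi_i\,f_i)$.
Here $\varphi_i\in[0,\pi/2]$, and $(e_i)$ and $(f_i)$ are orthonormal bases of the one-particle spaces of the left and right halves.
Expanding the product shows that the $2^\nu$ Schmidt coefficients at the middle bond are
\[
\prod_{i\in I}\cos\varphi_i\prod_{i\notin I}\sin\varphi_i,\qquad I\subseteq\{1,\dots,\nu\}.
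\]
Each of them is at least $\prod_i\cos\varphi_i\sin\varphi_i$, which equals $|\cos\vartheta\sin\vartheta|^{\nu^2}$ by \eqref{eq:amplitudes}.
For $\nu\ge T$, this is at least $(T/(4\nu))^{\nu^2}$.

With the stated choice of $\nu$, we have $\nu^2\log(4\nu/T)\le(\frac12+o(1))\log(1/\eps)$ as $\eps\to0$.
For small $\eps$, all $2^\nu$ Schmidt coefficients therefore exceed $\eps$.
By the Eckart--Young theorem, no vector of smaller Schmidt rank lies within distance $\eps$ of $\bar\psi(T)$. \qed

\begin{thebibliography}{99}

\bibitem{SatoTerasaki}
K.~Sato and S.~Terasaki, Controllability scores for selecting control nodes of large-scale network systems, \emph{IEEE Trans. Autom. Control} \textbf{69} (2024).

\bibitem{YSO}
R.~Yaegashi, K.~Sato and K.~Ohki, Controllability-based input allocation in quantum systems, arXiv:2610.38415 (2026).

\bibitem{Chakrabarti}
R.~Chakrabarti, R.~Wu and H.~Rabitz, Quantum multiobservable control, \emph{Phys. Rev. A} \textbf{77}, 063425 (2008).

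\bibitem{Vidal}
G.~Vidal, Efficient simulation of one-dimensional quantum many-body systems, \emph{Phys. Rev. Lett.} \textbf{93}, 040502 (2004).

\bibitem{Osborne}
T.~J.~Osborne, Efficient approximation of the dynamics of one-dimensional quantum spin systems, \emph{Phys. Rev. Lett.} \textbf{97}, 157202 (2006); arXiv:quant-ph/0508031.

\bibitem{KAA}
T.~Kuwahara, \'A.~M.~Alhambra and A.~Anshu, Improved thermal area law and quasilinear time algorithm for quantum Gibbs states, \emph{Phys. Rev. X} \textbf{11}, 011047 (2021).

\bibitem{Mackay}
H.~Mackay, D.~Kim, T.~V.~Vu and T.~Kuwahara, Optimal low-rank compression of quantum dynamics, arXiv:2609.27497 (2026).

\bibitem{Kim}
D.~Kim, Y.~Kimura, H.~Mackay, Y.~Mitsuhashi, H.~Nishikawa, C.~Rubiliani, C.~Shang, A.~Ukai and T.~Kuwahara, Spectral small-incremental-entangling: breaking quasi-polynomial complexity barriers in long-range interacting systems, arXiv:2509.12014 (2025).

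\bibitem{Dehaghani}
N.~Binandeh Dehaghani, R.~Wisniewski and A.~P.~Aguiar, Certified quantum Schr\"odinger control via hierarchical Tucker models, arXiv:2603.20168 (2026).

\bibitem{BJSV}
M.~Bachmayr, T.~Jin, P.~Sachsenmaier and F.~Vismara, Iterative thresholding low-rank time integration for high-dimensional problems, arXiv:2608.06905 (2026).

\bibitem{DSZ}
M.~Dolbeault, P.~Sachsenmaier and F.~Zoccolan, Accurate rank-controlled step-truncation methods for matrix differential equations, arXiv:2611.29710 (2026).

\bibitem{AKLV}
I.~Arad, A.~Kitaev, Z.~Landau and U.~Vazirani, An area law and sub-exponential algorithm for 1D systems, arXiv:1301.1162 (2013).

\bibitem{JTK}
P.~Jain, A.~Tewari and P.~Kar, On iterative hard thresholding methods for high-dimensional M-estimation, \emph{Advances in Neural Information Processing Systems} \textbf{27} (2014).

\bibitem{ShenLi}
J.~Shen and P.~Li, A tight bound of hard thresholding, \emph{J. Mach. Learn. Res.} \textbf{18} (2018).

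\bibitem{Childs}
A.~M.~Childs, Y.~Su, M.~C.~Tran, N.~Wiebe and S.~Zhu, Theory of Trotter error with commutator scaling, \emph{Phys. Rev. X} \textbf{11}, 011020 (2021).

\bibitem{BG}
H.-J.~Bungartz and M.~Griebel, Sparse grids, \emph{Acta Numerica} \textbf{13}, 147--269 (2004).

\bibitem{InoueSato}
D.~Inoue and K.~Sato, Controllability allocation scores for linear infinite-dimensional systems, arXiv:2610.28205 (2026).

\bibitem{KW}
J.~Kiefer and J.~Wolfowitz, The equivalence of two extremum problems, \emph{Canad. J. Math.} \textbf{12}, 363--366 (1960).

\bibitem{LR}
E.~H.~Lieb and D.~W.~Robinson, The finite group velocity of quantum spin systems, \emph{Commun. Math. Phys.} \textbf{28}, 251--257 (1972).

\bibitem{Christandl}
M.~Christandl, N.~Datta, A.~Ekert and A.~J.~Landahl, Perfect state transfer in quantum spin networks, \emph{Phys. Rev. Lett.} \textbf{92}, 187902 (2004).

\end{thebibliography}

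\end{document}
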